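# Set-valued duals whose speed depends only on the mixing time

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the speed of set-valued dual chains with the mixing time of a finite ergodic Markov chain. For a chain with $N$ states and mixing time $T$, the size-biased greedy dual (the evolving set process) grows from a point to expected stationary mass $3/4$ in $O(T^2+T\log^*N)$ steps, and this order is attained. Duals built from transition rules also admit no bound in terms of $T$ alone. However, tossing a fair coin at each step between the greedy construction and the independent transition rule removes all dependence on $N$. A dual tuned to the chain needs only $O(T^2)$ steps, which is optimal in the worst case. Finally, over chains with separation time at most $T$, the worst-case mean absorption time of the best set-valued dual is finite and asymptotic to $2\,T!/(\log 2)^T$.

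## 1 Introduction

### 1.1 Set-valued dual chains

Set-valued duality underlies the strong stationary times of Diaconis and Fill [3], the perfect sampler of Fill, Machida, Murdoch and Rosenthal [5], and the evolving sets of Morris and Peres [12]. The paper [1] places two constructions of such duals side by side and determines when each is absorbing. We ask whether rapid mixing alone guarantees a fast set-valued dual, and if so, how to construct one.

Let $P$ be an ergodic transition matrix on a set $\mathcal S$ of $N\ge2$ states, with stationary distribution $\pi$ and time reversal $R(x,y)=\pi(y)P(y,x)/\pi(x)$. We write $\pi_A=\pi(\cdot\mid A)$, and $\|\cdot\|$ for total variation distance.

**Definition 1.1.** A *dual* is a transition matrix $K$ on the subsets of $\mathcal S$ such that
$$\sum_{B\ni z}K(A,B)=R(z,A)\qquad(z\in\mathcal S,\ A\subseteq\mathcal S).\tag{1.1}$$
Its Doob transform, defined on nonempty sets, is $K^*(A,B)=K(A,B)\pi(B)/\pi(A)$.

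In the terminology of [1], $K$ is a set-valued dual for $R$. We write $\mathbb P_A$ and $\mathbb P^*_A$ for the laws of a path $(X_t)$ of $K$ and of $K^*$ started at $A$, and $\tau$ for the hitting time of $\mathcal S$. The chain $K^*$ is intertwined with $P$ through the link $A\mapsto\pi_A$. When $\tau$ is $\mathbb P^*$-almost surely finite, it can be realized as a strong stationary time for $P$ [1, 3].

The two constructions are as follows.

- The *greedy dual* $G$ moves from $A$ to $\{z:R(z,A)>U\}$, where $U$ is uniform on $[0,1)$. This is the evolving set process.
- A *transition rule* is a random map $\xi$ with $\xi(z)\sim R(z,\cdot)$ for each $z$. Its dual $K_\xi$ moves from $A$ to $\xi^{-1}(A)$. We write $K_{\rm ind}$ when the $\xi(z)$ are independent.

A dual given only on a subcollection of sets can be extended to all sets by using the rows of $G$.

### 1.2 The speed of a dual

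Let $t_{\rm mix}$ be the least $t\ge1$ with $\max_x\|P^t(x,\cdot)-\pi\|\le1/4$. Let $t_{\rm sep}$ be the least $t\ge1$ with $P^t(x,y)\ge\pi(y)/2$ for all $x,y$. Then $t_{\rm mix}\le2t_{\rm sep}$, and $P$ and $R$ have the same $t_{\rm sep}$.

**Definition 1.2.** The *spreading time* and the *absorption time* of a dual $K$ are
$$\operatorname{spr}(K)=\min\Big\{t\ge1:\min_x\mathbb E^*_{\{x\}}\pi(X_t)\ge\tfrac34\Big\},\qquad \operatorname{abs}(K)=\max_x\mathbb E^*_{\{x\}}\tau .$$

The intertwining gives $P^t(x,\cdot)=\mathbb E^*_{\{x\}}\pi_{X_t}$. With Markov's inequality this yields
$$t_{\rm mix}\le\operatorname{spr}(K)\le4\operatorname{abs}(K),\qquad t_{\rm sep}\le2\operatorname{abs}(K).\tag{1.2}$$
We seek converses to these bounds.

For lazy chains with conductance $\Phi$, Lemma 3 and Section 5 of [12], together with $t_{\rm mix}\ge1/(4\Phi)$ [10], give $\operatorname{spr}(G)=O(t_{\rm mix}^2\log(1/\pi_{\min}))$. Montenegro [11] extends the method to other distances and to non-lazy chains. The conductance profile improves this estimate in examples. But it also bounds the uniform mixing time, which can be of order $\log N$ when $t_{\rm mix}$ is bounded. Kozma [8] determined the precision of a related method, the spectral profile, for the uniform mixing time of reversible chains: the loss there is $\log\log(1/\pi_{\min})$.

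Our first theorem determines the precision of the greedy construction. Here $\log^*N$ is the number of natural logarithms needed to bring $N$ to at most $1$. The letters $c,C$ denote positive universal constants.

**Theorem 1.3.**

(a) *Every ergodic chain satisfies $\operatorname{spr}(G)\le C\,t_{\rm mix}(t_{\rm mix}+\log^*N)$.*

(b) *For all integers $N\ge T\ge2$, some ergodic chain with at most $N$ states and $t_{\rm mix}\le T$ has $\operatorname{spr}(G)\ge c\,T(T+\log^*N)$.*

(c) *For every integer $L\ge1$ there is a symmetric chain with $t_{\rm mix}\le2$, $t_{\rm sep}\le4$ and $\log^*N\le L+\log^*L+C$, such that $\operatorname{spr}(G)>L$ and $\operatorname{spr}(K_\xi)>L$ for every transition rule $\xi$.*

Slow transition rules are to be expected, since Kumar and Ramesh [9] showed that all Markovian couplings of a rapidly mixing chain can be slow. The point of (c) is that the greedy construction fails as well, on the same chain. We prove (a) in Section 3, and (b) and (c) in Section 5.

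### 1.3 Combining the two constructions

Although neither construction is controlled by the mixing time, their average is. Put
$$M=\tfrac12(G+K_{\rm ind}).$$

**Theorem 1.4.**

(a) *Every ergodic chain satisfies $\operatorname{spr}(M)\le e^{Ct_{\rm mix}}$ and $\operatorname{abs}(M)\le(Ct_{\rm sep})^{t_{\rm sep}}$.*

(b) *Every ergodic chain has a dual $K$ with $\operatorname{spr}(K)\le C\,t_{\rm mix}^2$.*

(c) *For every integer $T\ge1$ there is a chain with $t_{\rm mix}\le T$ all of whose duals satisfy $\operatorname{spr}(K)\ge cT^2$.*

For absorption we can identify the worst case asymptotically.

**Theorem 1.5.** *Let $F(T)$ be the supremum of $\inf_K\operatorname{abs}(K)$ over all finite ergodic chains with $t_{\rm sep}\le T$. Then $F(T)<\infty$ for every integer $T\ge1$, and*
$$F(T)\sim\frac{2\,T!}{(\log2)^T}\qquad(T\to\infty).$$

By Theorem 1.3(c) and (1.2), this supremum would be infinite for $T\ge4$ if only $G$ and the duals $K_\xi$ were allowed.

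The upper bounds assume neither reversibility nor laziness. The lower bounds use non-lazy chains, and reversibility is claimed only in Theorem 1.3(c). All times count steps of the chain, not the cost of computing them.

Section 2 collects general tools. Section 4 contains the main argument, which interpolates between $K_{\rm ind}$ and $G$. Section 6 treats absorption.

## 2 Strategies

### 2.1 Reduction to Markov duals

It is convenient to let the construction depend on the past. A *strategy* from $A\neq\emptyset$ is a sequence of random sets $X_0=A,X_1,\dots$, adapted to a filtration $(\mathcal F_t)$, with
$$\mathbb P(z\in X_{t+1}\mid\mathcal F_t)=R(z,X_t).$$
Then $\pi(X_t)$ is a bounded martingale. We define $\mathbb P^*$ by its density $\pi(X_t)/\pi(A)$ on $\mathcal F_t$. This change of measure is compatible with concatenating strategies. Since $\mathbb P(z\in X_t)=R^t(z,A)$, we have
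$$\mathbb E^*\pi_{X_t}(z)=\frac{\pi(z)R^t(z,A)}{\pi(A)}=\pi_AP^t(z).\tag{2.1}$$

Put $h(A)=\log(1/\pi(A))$ and $\sigma_\varepsilon=\min\{t:h(X_t)\le\varepsilon\}$ for $0<\varepsilon\le1$. Under $\mathbb P^*$,
$$\mathbb E^*\big[1/\pi(X_{t+1})\mid\mathcal F_t\big]=\mathbb P(X_{t+1}\ne\emptyset\mid\mathcal F_t)/\pi(X_t),$$
so $e^{h(X_t)}$ is a supermartingale. By Jensen's inequality, $h(X_t)$ is a supermartingale and $\pi(X_t)$ is a submartingale. In particular $\mathbb E^*[1-\pi(X_t)]\le1/8+\mathbb P^*(\sigma_{1/8}>t)$. Hence every dual satisfies
$$\operatorname{spr}(K)\le1+8\max_x\mathbb E^*_{\{x\}}\sigma_{1/8}.\tag{2.2}$$

The next lemma is standard dynamic programming.

**Lemma 2.1.** *Let $\sigma$ be the hitting time of a family of sets. Let $v(A)$ be the infimum of $\mathbb E^*\sigma$ over strategies from $A$, and suppose it is finite for every $A\ne\emptyset$. Then a single dual satisfies $\mathbb E^*_A\sigma\le v(A)$ for every $A\ne\emptyset$.*

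*Proof.* For $A$ outside the family, conditioning on the first step gives
$$v(A)\ge1+\min_\mu\sum_{B\neq\emptyset}\mu(B)\frac{\pi(B)}{\pi(A)}v(B).$$
The minimum is over the compact set of laws $\mu$ satisfying (1.1). Let $K(A,\cdot)$ be a minimizer, and use greedy rows elsewhere. Then $v(X_{t\wedge\sigma})+t\wedge\sigma$ is a supermartingale for $K^*$, which proves the claim. □

### 2.2 Concatenating rounds

**Lemma 2.2.** *Let $b_0,\dots,b_{m-1}$ and $b'_1,\dots,b'_m$ be thresholds with $b'_m=\infty$ and $\sum_{i=1}^{m-1}e^{b_i-b'_i}\le1/2$. Suppose that for each $1\le i\le m$, from every nonempty set with $h\le b'_i$, some strategy ("round $i$") reaches $\{h\le b_{i-1}\}$ within $t_i$ steps with $\mathbb P^*$-probability at least $p$.*

*Then from every nonempty set, some strategy reaches $\{h\le b_0\}$ in $\mathbb P^*$-mean time at most $(2/p)\sum_it_i$. If all rounds use the same dual, so does this strategy.*

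*Proof.* An attempt starts with $i=m$. Repeat round $i$ until $h\le b_{i-1}$, and at that moment lower $i$ by one. If round $i$ is due to start from a set with $h>b'_i$, abandon the attempt and begin a new one.

An attempt has mean length at most $\sum_it_i/p$. It enters each stage $i<m$ with $h\le b_i$. By the maximal inequality for $e^{h(X_t)}$, it is abandoned at that stage with probability at most $e^{b_i-b'_i}$. So the mean number of attempts is at most $2$. □

## 3 The greedy construction

In Sections 3 and 4 we fix $n=5t_{\rm mix}\ge5$. Submultiplicativity of the Dobrushin coefficient gives
$$\|\mu P^n-\pi\|\le\tfrac1{32}\|\mu-\pi\|\tag{3.1}$$
for every probability $\mu$. Let $B_A=\{z:R^n(z,A)>2\pi(A)\}$. On $B_A$ we have $\pi_AP^n>2\pi$, so (3.1) implies
$$\pi_AP^n(B_A)\le1/16.\tag{3.2}$$

### 3.1 Growth of small sets

**Lemma 3.1.** *For the greedy dual and $0<\lambda\le1$,*
$$\mathbb P^*_A\big(h(X_n)\le\lambda h(A)+n\log(1/\lambda)+n\big)\ge7/8.$$

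*Proof.* Let $U_1,\dots,U_n$ be the uniform variables used, and let $\Pi$ be their product. From $U_t1_{X_t}\le R1_{X_{t-1}}$ we obtain $\Pi1_{X_n}\le R^n(\cdot,A)$. Thus either $X_n\subseteq B_A$ or $\Pi\le2\pi(A)$. The first event has $\mathbb P^*$-probability at most $1/16$, by (2.1) and (3.2).

Since $\mathbb E\,\Pi^{\lambda-1}=\lambda^{-n}$, Markov's inequality gives
$$\mathbb P^*\big(\Pi\le2\pi(A),\ \pi(X_n)<\delta\big)\le\frac{\delta}{\pi(A)}\,(2\pi(A))^{1-\lambda}\lambda^{-n}.$$
For $\delta=\pi(A)^\lambda\lambda^ne^{-n}$ the right side is at most $2e^{-n}<1/16$. □

### 3.2 An entropy estimate

Lemma 3.1 gives nothing once $h(A)$ is of order $n$. In that range we use entropy, which Morris and Santhakumar [13] have also related to the growth of evolving sets. The one-step inequality (3.3) below is of the kind used in channel simulation [6], and (3.4) is a case of the contraction theorem of [2]. We include the short proofs.

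Let $\psi(x)=x-\log(1+x)$. It is convex and increasing on $[0,\infty)$.

**Lemma 3.2.** *The greedy dual satisfies $\mathbb E^*_Ah(X_n)\le h(A)-n\,\psi\big(h(A)/(2n)\big)$.*

*Proof.* We may assume $A\neq\mathcal S$. Write $\operatorname{Ent}(\mu)=\sum\mu\log(\mu/\pi)$ and
$$\Delta(\mu)=\operatorname{Ent}(\mu)-\operatorname{Ent}(\mu P)=\sum_{x,y}\mu(x)P(x,y)\log\frac{\mu(x)P(x,y)}{\mu P(y)\,R(y,x)}.$$
The last expression is a relative entropy of two measures linear in $\mu$. So $\Delta$ is nonnegative and convex.

Put $f=R(\cdot,A)$ and $d=\Delta(\pi_A)=-\sum_z\pi(z)f(z)\log f(z)/\pi(A)$. The function $g(u)=\pi(f>u)/\pi(A)$ is a probability density on $[0,1]$, and $\int g(u)\log(1/u)\,du=1+d$. Its relative entropy with respect to the density $\lambda u^{\lambda-1}$ is nonnegative. Taking $\lambda=1/(1+d)$ yields
$$h(A)-\mathbb E^*_Ah(X_1)=\int_0^1g\log g\ \ge\ \log\lambda+(1-\lambda)(1+d)=\psi(d).\tag{3.3}$$
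Summing (3.3) over $n$ steps, and using (2.1) and convexity, we get
$$h(A)-\mathbb E^*_Ah(X_n)\ge\sum_{t=0}^{n-1}\psi\big(\Delta(\pi_AP^t)\big)\ge n\,\psi\Big(\frac{h(A)-\operatorname{Ent}(\pi_AP^n)}n\Big).$$

The density $\rho=\pi_AP^n/\pi$ is at most $1/\pi(A)$. By convexity, $\rho\log\rho\le(\rho-1)_+\,h(A)/(1-\pi(A))$. As $\|\pi_A-\pi\|=1-\pi(A)$, inequality (3.1) gives
$$\operatorname{Ent}(\pi_AP^n)\le h(A)/32,\tag{3.4}$$
which completes the proof. □

**Corollary 3.3.** *Let $h(A)\le20n$. Then $\mathbb P^*_A(\sigma_\varepsilon\le t)\ge1/2$ holds for $G$ with $t=n\lceil176n/\varepsilon\rceil$, and for $M$ with $t=n\lceil176\cdot2^nn/\varepsilon\rceil$.*

*Proof.* Let $y_k=\mathbb E^*h(X_{kn})\le20n$. We have $\psi(x)\ge x^2/22$ on $[0,10]$. For $G$, Lemma 3.2 and Jensen's inequality therefore give $y_{k+1}\le y_k-y_k^2/(88n)$. Hence $y_k\le88n/k$.

For $M$, the coins remain fair and independent under $\mathbb P^*$, because $\pi(X_t)$ is a martingale under either construction. A block of $n$ steps is entirely greedy with probability $2^{-n}$, and no other block increases $h$ in mean. Hence $y_k\le88\cdot2^nn/k$. Markov's inequality finishes both cases. □

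*Proof of Theorem 1.3(a).* We apply Lemma 2.2 with
$$b_0=1/8,\qquad b_1=10n,\qquad b_{i+1}=ne^{b_i/n-3}\ \ (i\ge1),$$
and $b'_i=2b_i$ for $i<m$. Let $m-1$ be the first index with $b_{m-1}\ge\log(4N)$. Since $b_{i+1}/n-4\ge\exp(b_i/n-4)$ for $i\ge1$, we have $m\le\log^*N+2$ and $\sum_{i\ge1}e^{-b_i}\le1/2$.

Round $1$ is Corollary 3.3. For $2\le i<m$, round $i$ is Lemma 3.1 with $\lambda=n/(2b_i)$. It reaches $h\le3n+n\log(b_i/n)=b_{i-1}$.

For round $m$, note that the states with $\pi(z)<1/(4N)$ have total mass at most $1/4$. By (2.1) and (3.1), $X_n$ contains some other state with $\mathbb P^*$-probability at least $1/2$. In that case $h(X_n)\le\log(4N)$.

Thus $\mathbb E^*\sigma_{1/8}\le C(n^2+n\log^*N)$, and (2.2) applies. □

## 4 Interpolation between the constructions

### 4.1 Threshold duals

**Definition 4.1.** For $0\le\theta\le1$, the *threshold dual* $G_\theta$ moves from $A$ as follows. Put $f=R(\cdot,A)$ and draw $U$ uniformly from $[0,1)$.

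- If $U<\theta$, move to $\{f>U\}$. We call this a *greedy move*.
- Otherwise, include each $z$ independently with probability $(f(z)-\theta)_+/(1-\theta)$.

The state $z$ is included with probability $\min(f(z),\theta)+(f(z)-\theta)_+=f(z)$, so (1.1) holds. The endpoints are $G_0=K_{\rm ind}$ and $G_1=G$.

The idea is that independent moves follow the averaged evolution $R^t1_A$ with some noise. A greedy move is effective at a time when the chain has forgotten that noise. To measure forgetting, for a path $(z_0,\dots,z_n)$ of $P$ with positive probability put
$$r_u=-\log R^{n-u}(z_n,z_u)\in[0,\infty),\qquad1\le u\le n.$$
Note that $r_n=0$. The next lemma says that $h$ can cross in $n$ steps any interval that the $r_u$ usually avoid, however long the interval is.

**Lemma 4.2.** *Let $0\le a<a'\le\infty$, $w\ge0$ and $h(A)\le a'+w$. Let $\gamma(A)$ be the probability that some $r_u$ lies in $(a,a')$ when $P$ starts from $\pi_A$. Put*
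$$\theta=\min\{1,\ 16(n+1)e^{a+w}\pi(A)\}.$$
*Then the $\mathbb P^*_A$-probability of reaching $\{h\le a+w+2n\}$ within $n$ steps is at least $13/16-\gamma(A)$ for $G_\theta$, and at least $2^{-n}(13/16-\gamma(A))$ for $M$.*

*Proof.* Let the variables $\xi_t(z)\sim R(z,\cdot)$ be independent. Put $Y_0=A$ and $Y_t=\xi_t^{-1}(Y_{t-1})$. Take an independent $Z_n\sim\pi$ and set $Z_{t-1}=\xi_t(Z_t)$. Under $\mathbb Q=\mathbb P(\cdot\mid Z_0\in A)$, the path $Z$ is the chain $P$ started from $\pi_A$. Write $f_s=R(Z_s,Y_{s-1})$.

*Step 1: the independent rule.* We claim that
$$\mathbb Q(f_s\le\theta\text{ for some }1\le s\le n)\ge7/8-\gamma(A).\tag{4.1}$$
This is trivial if $\theta=1$, so assume $\theta<1$.

Condition on $Z=(z_0,\dots,z_n)$. As in the imputation step of [5], this fixes the values $\xi_t(z_t)$ and leaves all the others independent with their original laws. The conditional mean of $f_s$ is the probability that $y_0\in A$, where $y_{s-1}\sim R(z_s,\cdot)$ is drawn afresh and $y_{u-1}=\xi_u(y_u)$. This walk moves according to $R$ until $y_u=z_u$ for some $u\ge1$. Therefore
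$$\mathbb E[f_s\mid Z=z]\le R^s(z_s,A)+\sum_{u=1}^{s-1}R^{s-u}(z_s,z_u).\tag{4.2}$$

By (3.2), with $\mathbb Q$-probability at least $15/16-\gamma(A)$ we have $z_n\notin B_A$ and no $r_u$ in $(a,a')$. For such a path, let $s\ge1$ be the first index with $r_s\le a$. Then $r_u\ge a'$ for $1\le u<s$. The Chapman–Kolmogorov equations give
$$R^{s-u}(z_s,z_u)\le e^{r_s-r_u}\le e^{a+w}\pi(A),\qquad R^s(z_s,A)\le e^{r_s}R^n(z_n,A)\le2e^a\pi(A).$$
So the right side of (4.2) is at most $\theta/16$. Markov's inequality proves (4.1).

*Step 2: the dual $G_\theta$.* We first show that a greedy move occurs within $n$ steps with $\mathbb P^*$-probability at least $7/8-\gamma(A)$. Again we may assume $\theta<1$.

Let $Y'$ be the chain from $A$ that makes only the non-greedy moves of Definition 4.1. We have $(f-\theta)_+/(1-\theta)\le f\,1\{f>\theta\}$. So we can construct $Y'_t$ by independently thinning $\xi_t^{-1}(Y'_{t-1})$. Then $Y'_t\subseteq Y_t$, and every $z\in Y'_t$ satisfies $\xi_t(z)\in Y'_{t-1}$ and $R(z,Y_{t-1})>\theta$.

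Consequently $Z_n\in Y'_n$ forces $Z_0\in A$ and $f_s>\theta$ for all $s$. By (4.1),
$$\mathbb P^*(\text{no greedy move in }n\text{ steps})=(1-\theta)^n\,\frac{\mathbb E\pi(Y'_n)}{\pi(A)}\le\frac18+\gamma(A).$$

Now put $\delta=e^{-a-w-2n}$. The $\mathbb P^*$-probability that step $t$ is a greedy move with $\pi(X_t)<\delta$ is at most $\theta\delta/\pi(A)$. Moreover
$$n\theta\delta/\pi(A)\le16n(n+1)e^{-2n}\le1/16.\tag{4.3}$$
This proves the assertion for $G_\theta$.

*Step 3: the dual $M$.* With probability $2^{-s}$, the coin first selects $G$ at step $s$. Given this, the $\mathbb P^*$-probability that the uniform variable of that step is below $\theta$ equals
$$\frac{\mathbb E\min(f_s,\theta)}{\pi(A)}\ge\frac{\mathbb E[f_s;\,f_s\le\theta]}{\pi(A)}=\mathbb Q(f_s\le\theta).$$
Here we used that $Z_s\sim\pi$ is independent of $\xi_1,\dots,\xi_s$, and that $\mathbb P(Z_0\in A\mid Z_s,Y_{s-1})=f_s$.

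So $\pi(X_s)\ge\delta$ has conditional probability at least $\big(\mathbb Q(f_s\le\theta)-\theta\delta/\pi(A)\big)_+$. Multiply by $2^{-s}\ge2^{-n}$, sum over $s\le n$, and apply (4.1) and (4.3). □

### 4.2 A bound independent of the state space

There are only $n$ variables $r_u$. So the half-line can be cut into $O(n)$ open intervals, each of which they usually avoid. This is what removes the dependence on $N$.

**Proposition 4.3.** *From every nonempty set, some strategy has $\mathbb E^*\sigma_\varepsilon\le Ct_{\rm mix}^2/\varepsilon$, and the dual $M$ has $\mathbb E^*\sigma_\varepsilon\le e^{Ct_{\rm mix}}/\varepsilon$.*

*Proof.* Let $\nu$ be the sum of the laws of $r_1,\dots,r_n$ for the stationary chain. It is a finitely supported measure of mass $n$. Put
$$a_0=0,\qquad a_i=\sup\{a:\nu((a_{i-1},a))\le1/32\}.$$
Then $\nu((a_{i-1},a_i))\le1/32$, while $\nu((a_{i-1},a_i])>1/32$ whenever $a_i<\infty$. Hence $a_k=\infty$ for a first index $k\le32n$.

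We use Lemma 2.2 with $m=k+1$ and
$$b_0=\varepsilon,\qquad b_i=a_{i-1}+10n,\qquad b'_i=a_{i-1}+20n.$$
Its summability condition holds because $32ne^{-10n}\le1/2$. Round $1$ is Corollary 3.3. For $1\le i\le k$, round $i+1$ starts with $h\le a_i+20n$ and has two parts.

1. Make $n$ greedy steps. By Lemma 3.1 with $\lambda=1/4$, we have $h(X_n)\le a_i+8n$ with $\mathbb P^*$-probability at least $7/8$.
2. If this holds, make $n$ steps of the dual $G_\theta$ given by Lemma 4.2 for $A=X_n$, $(a,a')=(a_{i-1},a_i)$ and $w=8n$.

The quantity $\gamma(A)$ is the $\pi_A$-average of a $[0,1]$-valued function whose $\pi$-average is at most $1/32$. By (2.1) and (3.1), $\mathbb E^*\gamma(X_n)\le1/16$. So the round reaches $h\le a_{i-1}+10n=b_i$ with probability at least
$$\tfrac78\cdot\tfrac{13}{16}-\tfrac1{16}>\tfrac12.$$
Lemma 2.2 now gives mean time at most $Cn^2/\varepsilon$.

For $M$, the first $n$ steps are all greedy with probability $2^{-n}$. With the second assertion of Lemma 4.2, the same computation shows that $2n$ steps of $M$ complete the round with probability at least $4^{-n}/2$. Lemma 2.2 and Corollary 3.3 give mean time at most $C8^nn^2/\varepsilon$. □

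Take $\varepsilon=1/8$. Together with Lemma 2.1 and (2.2), Proposition 4.3 proves Theorem 1.4(b) and the first bound in Theorem 1.4(a).

## 5 Chains with slowly spreading duals

Twice we will use the identity
$$\sum_x\pi(x)\,\mathbb E^*_{\{x\}}\pi(X_t)=\sum_x\mathbb E_{\{x\}}\big[\pi(X_t)^2\big].\tag{5.1}$$
Its left side is at least $3/4$ when $t=\operatorname{spr}(K)$.

### 5.1 A renewal chain

The dual in the following example is a seed bank model [7] with one individual per generation.

*Example 5.1.* Let $k\ge3$ and $\mathcal S=\{1,\dots,k\}$. Put $R(i,i-1)=1$ for $i\ge2$ and $R(1,j)=1/k$ for all $j$. Let $P$ be the time reversal of $R$. Then $\pi(j)=2(k-j+1)/(k(k+1))$.

The numbers $u_t=R^t(1,1)$ satisfy $u_t=k^{-1}\sum_{l=1}^ku_{t-l}$, with $u_0=1$ and $u_t=0$ for $t<0$. By induction $u_t\ge1/k$ for all $t\ge0$. Decomposing at the last jump from state $1$,
$$R^{2k}(i,j)=\frac1k\sum_{l=j}^ku_{2k-i-l+j}\ge\frac{k-j+1}{k^2}\ge\frac{\pi(j)}2.$$
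So $t_{\rm mix}\le2t_{\rm sep}\le4k$.

Under any dual, $X_t$ determines $X_{t+1}$ except for the membership of state $1$. The conditional variance of $\pi(X_{t+1})$ is therefore at most $\pi(1)^2R(1,X_t)$. It follows that (5.1) is at most
$$\sum_x\Big(\pi(x)^2+\pi(1)^2\sum_{s=1}^tR^s(1,x)\Big)\le\pi(1)+t\,\pi(1)^2.$$
Since $\pi(1)=2/(k+1)\le1/2$, every dual has $\operatorname{spr}(K)\ge(k+1)^2/16$. □

Taking $k=\lfloor T/4\rfloor$ proves Theorem 1.4(c) for $T\ge12$. For smaller $T$, use a two-state chain with equal rows and the bound $\operatorname{spr}\ge1$.

### 5.2 A tower of polarity graphs

Our building block is the affine form of the polarity graph [4]. Its vertices are pairs of elements of a finite field, and $(\alpha,\beta)$ is joined to $(\alpha',\beta')$ when $\beta+\beta'=\alpha\alpha'$. We stack these graphs and impose each equation only in part. The number of constraints imposed will encode the lower components, so that a level set of the transition probability reveals them.

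Fix $L\ge1$ and $q=2^{L+3}$. For $0\le i\le L$, let $\mathbb F_i$ be the field with $q^{\ell_i}$ elements, with a fixed basis over the field of order $q$. Here
$$\mathcal S_i=\mathbb F_0^2\times\dots\times\mathbb F_i^2,\qquad N_i=|\mathcal S_i|,\qquad \ell_0=1,\qquad\ell_i=\ell_{i-1}+2N_{i-1}.$$
Fix bijections $\#:\mathcal S_i\to\{1,\dots,N_i\}$, and write $x_{<i}$ for the projection of $x$ to $\mathcal S_{i-1}$. Put $\kappa_{-1}=0$, $\kappa_0=1$ and
$$\kappa_i(x,y)=\ell_{i-1}+\#x_{<i}+\#y_{<i}\qquad(i\ge1).$$
Then $1\le\kappa_i-\kappa_{i-1}\le\ell_i$. Let $H_i(x,y)\subseteq\mathbb F_i$ be the subspace on which the first $\kappa_i-\kappa_{i-1}$ coordinates vanish. It is symmetric in $x,y$ and depends only on $x_{<i}$ and $y_{<i}$.

A step from $x=(\alpha_i,\beta_i)_i$ to $y=(\alpha'_i,\beta'_i)_i$ is generated for $i=0,1,\dots$ in turn. Choose $\alpha'_i\in\mathbb F_i$ and $\eta_i\in H_i(x,y)$ uniformly and independently, and set
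$$\beta'_i=\alpha_i\alpha'_i-\beta_i+\eta_i.$$
The resulting transition matrix on $\mathcal S_i$ is
$$P_i(x,y)=\frac{q^{\kappa_i(x,y)}}{N_i}\,1\{\beta_j+\beta'_j-\alpha_j\alpha'_j\in H_j(x,y)\text{ for all }j\le i\}.\tag{5.2}$$
It is symmetric. We take $P=P_L$, so $\pi$ is uniform and $R=P$.

Conditionally on the trajectories of the lower components, component $i$ has two properties.

(i) If it is uniform, it remains uniform.

(ii) Two steps from a fixed $(\alpha,\beta)$, its law is within $1/|\mathbb F_i|$ of uniform. Indeed it equals $(\alpha'',\ \alpha'(\alpha''-\alpha)+\beta-\eta+\eta')$, and the second entry is uniform given any $\alpha''\ne\alpha$.

For $g\in\mathcal S_i$, let $\nu_g$ be the law on $\mathcal S_L$ obtained from $P_i(g,\cdot)$ by adding independent uniform higher components. Put
$$d_i(A)=\min_{g\in\mathcal S_i}\|\pi_AP-\nu_g\|.$$
The next lemma says that a greedy step gets rid of only one component.

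**Lemma 5.2.** *For $1\le i\le L$, the greedy dual satisfies $\mathbb E^*_Ad_{i-1}(X_1)\le2d_i(A)+3/q$.*

*Proof.* Let $\mu$ be a probability with density $\rho=\mu/\pi$. As in slice sampling [14], let $(Z,V)$ have the law $\pi\times\text{Lebesgue}$ restricted to $\{0<v<\rho(z)\}$. Then draw $Z'\sim P(Z,\cdot)$.

For $\mu=\pi_AP$ we have $\rho=R(\cdot,A)/\pi(A)$. The set $X_1=\{\rho>V\}$ then has law $G^*(A,\cdot)$, and the law of $Z'$ given $V$ is $\pi_{X_1}P$.

We modify this experiment twice. First replace $\mu$ by the $\nu_g$ attaining $d_i(A)$. Then condition on $V>\rho(Z)/q$, an event of probability $1-1/q$ that is independent of $Z$. The joint law of $(V,Z')$ changes by at most $d_i(A)+1/q$.

In the modified experiment, $\rho(Z)=q^{\kappa_i(g,Z)}$ by (5.2). So $V$ determines $\kappa_i(g,Z)$, and hence $g'=Z_{<i}$. Given $g'$, the variable $V$ is independent of $(Z,Z')$. Thus, given $V$:

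- $Z'_{<i}$ has law $P_{i-1}(g',\cdot)$;
- component $i$ of $Z'$ is conditionally within $1/q$ of uniform, by (ii);
- the higher components of $Z'$ are conditionally uniform, by (i).

So the law of $Z'$ given $V$ is within $1/q$ of $\nu_{g'}$. For values of $V$ that do not occur in the modified experiment, define this conditional law to be any $\nu_{g'}$ with $g'\in\mathcal S_{i-1}$.

If two joint laws of $(V,Z')$ are at distance $\epsilon$, the triangle inequality shows that their conditional laws given $V$ are at mean distance at most $2\epsilon$, under either marginal. Hence $\mathbb E^*_Ad_{i-1}(X_1)\le2(d_i(A)+1/q)+1/q$. □

*Proof of Theorem 1.3(c).* By (ii), $\|P^2(x,\cdot)-\pi\|\le\sum_iq^{-\ell_i}\le2/q$. So $t_{\rm mix}\le2$. With $\rho_x=\min\{1,P^2(x,\cdot)/\pi\}$, symmetry gives
$$\frac{P^4(x,y)}{\pi(y)}\ge\sum_z\pi(z)\rho_x(z)\rho_y(z)\ge\sum_z\pi(z)\big(\rho_x(z)+\rho_y(z)-1\big)\ge1-\frac4q.$$
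Thus $P$ is ergodic and $t_{\rm sep}\le4$.

Consider the greedy dual. Since $d_L(\{x\})=0$, Lemma 5.2 gives $\mathbb E^*_{\{x\}}d_{L-t}(X_t)\le3(2^t-1)/q$ for $t\le L$. The support $E$ of any $\nu_g$ has $\pi(E)\le1/q$, and $\pi_AP(E)\le\pi(E)/\pi(A)$. Hence $\pi(A)\le d_i(A)+1/q$, and
$$\mathbb E^*_{\{x\}}\pi(X_t)\le3\cdot2^t/q\le3/8\qquad(t\le L).\tag{5.3}$$

Next consider a transition rule $\xi$. The right side of (5.1) is the probability that $\xi_1\circ\dots\circ\xi_t$ identifies two independent uniform states. Distinct rows of $P_0$ are uniform on distinct lines of $\mathbb F_0^2$, which share at most one point. So unequal $0$th components become equal with probability at most $1/q$ per step, whatever the rule. Thus (5.1) is at most $q^{-2}+t/q<3/4$ for $t\le L$.

Finally, $\ell_i\le3N_{i-1}$ and $N_{i-1}\ge q^2\ge256$. So $N_i\le N_{i-1}^{3N_{i-1}+1}$, which gives $N_i^2\le\exp(N_{i-1}^2)$. Therefore
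$$\log^*(N_L^2)\le L+\log^*(q^4)\le L+\log^*L+C.\tag{5.4}$$
This completes the proof. □

*Proof of Theorem 1.3(b).* Let $C_0$ be a large constant. If $\log^*N\le C_0T$, the chains of Section 5.1 suffice. Otherwise put $L=\lfloor\frac12\log^*N\rfloor$ and $r=\lfloor T/2\rfloor\le L$. On $\mathcal S_L^r$ consider the chain
$$(z_1,\dots,z_r)\mapsto(z_2,\dots,z_r,z'),\qquad z'\sim P_L(z_1,\cdot).$$
Its $r$th power is $P_L^{\otimes r}$, and $2r/q\le1/4$. So it is ergodic with $t_{\rm mix}\le2r\le T$. By (5.4), it has $N_L^r\le\exp(N_L^2)\le N$ states when $C_0$ is large.

Its greedy dual sends $A_1\times\dots\times A_r$ to $A_2\times\dots\times A_r\times A'_1$, where $A'_1$ is a greedy step of $P_L$ from $A_1$. The same holds for the Doob transforms. Up to time $rL$, each factor makes at most $L$ steps. Hence $\operatorname{spr}(G)>rL$ by (5.3), and $rL\ge cT(T+\log^*N)$. □

## 6 Absorption

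### 6.1 The upper bound

Fix $T\ge1$. Let $V_1,V_2,\dots$ be independent uniform variables on $(0,1]$. For $1/2\le\alpha<1$ put
$$W(\alpha)=\min\{t\ge T:V_{t-T+1}\cdots V_t>\alpha\},$$
$$p(\alpha)=\mathbb P(V_1\cdots V_T>\alpha)=\alpha\sum_{j\ge T}\frac{(\log(1/\alpha))^j}{j!}.$$
In particular $1/p(1/2)\sim2\,T!/(\log2)^T$.

**Lemma 6.1.** *We have $1\le p(\alpha)\,\mathbb EW(\alpha)\le T$. Moreover $p(\alpha)\,\mathbb EW(\alpha)\to1$ as $T\to\infty$, uniformly in $\alpha$.*

*Proof.* Write $p=p(\alpha)$ and $\lambda=\log(1/\alpha)\le\log2$. Let $E_t$ be the event that the window ending at $t$ has product above $\alpha$. These events are increasing, so Harris's inequality gives $\mathbb P(W>t)\ge(1-p)^t$. Hence $\mathbb EW\ge1/p$. Using disjoint windows gives $\mathbb EW\le T/p$.

The variables $-\log V_t$ have density at most $1$. Integrating over the overlap of two windows gives, for $1\le j<T$,
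$$\mathbb P(E_t\cap E_{t+j})\le\int_0^\lambda\frac{x^{T-j-1}}{(T-j-1)!}\,\frac{(\lambda-x)^{2j}}{(j!)^2}\,dx=\binom{2j}j\frac{\lambda^{T+j}}{(T+j)!}\le2p\Big(\frac3T\Big)^j.$$
For $j\ge T$ the two events are independent. By Bonferroni's inequality, one of $T^2$ consecutive windows succeeds with probability at least
$$T^2p\,\big(1-O(1/T)-T^2p\big)=(1-o(1))\,T^2p.$$
Disjoint blocks of $T^2+T$ variables now give $\mathbb EW\le(1+o(1))/p$. □

Suppose $t_{\rm sep}\le T$. For a greedy step, with $V_t=1-U_t$, we have $V_t1_{X_t^c}\le R1_{X_{t-1}^c}$. So after $T$ consecutive greedy steps,
$$V_{t-T+1}\cdots V_t\,1_{X_t^c}\le R^T(\cdot,X_{t-T}^c)\le1-\tfrac12\pi(X_{t-T}).\tag{6.1}$$
If the product exceeds the right side, then $X_t=\mathcal S$.

*Proof of the second bound in Theorem 1.4(a).* Let $T=t_{\rm sep}$. By Proposition 4.3, $M^*$ reaches a set of mass at least $7/8$ in mean time at most $e^{CT}$, from any start.

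Suppose the next $T$ steps are greedy, with every $U_t<1/(4T)$. Then the product in (6.1) is at least $3/4>9/16$, and the chain is absorbed. This event has $\mathbb P$-probability $(8T)^{-T}$. Its $\mathbb P^*$-probability is no smaller, since the density is at least $1$ upon absorption. Hence $\operatorname{abs}(M)\le(8T)^T(e^{CT}+T)$. □

*Proof of the upper bound in Theorem 1.5.* Put $\eta=(2T)^{-2}$, $\varepsilon=\eta^2$ and $\alpha=(1+\eta)/2$. We repeat the following attempt until absorption.

1. Reach a set $A$ with $\pi(A)\ge1-\varepsilon$. By Proposition 4.3 this takes mean time at most $CT^6$.
2. Make greedy steps until $X_t=\mathcal S$ or $\pi(X_t)<1-\eta$. In the second case the attempt fails.

By (6.1), the second part lasts at most $W(\alpha)$ steps. Since $\mathbb P^*_A\le\mathbb P_A/\pi(A)$, its $\mathbb P^*$-mean length is at most $\mathbb EW(\alpha)/(1-\varepsilon)$.

By the maximal inequality for the martingale $\pi(X_t^c)$, failure has $\mathbb P_A$-probability at most $\varepsilon/\eta=\eta$. Its $\mathbb P^*_A$-probability is no larger, because the density is below $1$ at a failure. Lemma 2.1 therefore yields
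$$F(T)\le\frac1{1-\eta}\Big(CT^6+\frac{\mathbb EW(\alpha)}{1-\varepsilon}\Big)<\infty.$$
Since $\log(1/\alpha)=\log2-O(T^{-2})$, we have $p(\alpha)\sim p(1/2)$. Lemma 6.1 gives $F(T)\le(1+o(1))/p(1/2)$. □

### 6.2 A chain on words

The following proposition and Lemma 6.1 complete the proof of Theorem 1.5.

**Proposition 6.2.** *For every $T\ge1$ we have $F(T)\ge\mathbb EW(1/2)$.*

*Proof.* Fix integers $m\ge3$ and $D>T$, and a small $\epsilon\in(0,1/m)$. Call a word over the alphabet $\{1/m,2/m,\dots,1\}$ *admissible* if any $T$ consecutive letters have product less than $1/2$. Let $\mathcal S$ consist of the admissible words of length at most $D$, including the empty word $o$.

Let $\nu$ be the probability on $\mathcal S$ proportional to $\epsilon^{|w|}$. Writing $wa$ for the word $w$ followed by the letter $a$, set
$$R(o,\cdot)=\nu,\qquad R(wa,\cdot)=a\,\delta_w+(1-a)\,\nu.$$
This chain is ergodic. Let $P$ be its time reversal, and call a draw from $\nu$ a *restart*.

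*Step 1: the separation time.* Stationarity gives $\pi(w)\le\nu(w)+\sum_a\pi(wa)$. By downward induction on length, $\pi(w)\le\nu(w)/(1-m\epsilon)$. In particular $\nu(o)\to1$ and $\pi(o)\to1$ as $\epsilon\to0$.

By admissibility, from any state a restart occurs within $T$ steps with probability at least some $\beta>1/2$ that does not depend on $\epsilon$. A restart landing at $o$ is followed by another restart. Hence, for small $\epsilon$,
$$R^T(z,y)\ge\beta\,\nu(o)^T\nu(y)\ge\pi(y)/2.$$
So $t_{\rm sep}\le T$.

*Step 2: a word missed by the dual.* Let $K$ be any dual, and work under $\mathbb P_{\{o\}}$. Start with the one-letter word $w_0=(1/m)\notin X_0$.

Suppose $1\le t<D$ and $w_{t-1}$ is an admissible word of length $t$ outside $X_{t-1}$. Let $a_t$ be the least letter $a$ for which $w_{t-1}a\notin X_t$, where inadmissible words count as lying outside $X_t$. Put $w_t=w_{t-1}a_t$. If $w_{t-1}a$ is admissible, then by (1.1) it lies outside $X_t$ with conditional probability at least $R(w_{t-1}a,w_{t-1})\ge a$. Therefore $a_t$ exists almost surely, and
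$$\mathbb P(a_t\le a\mid\mathcal F_{t-1})\ge a\qquad\text{for every letter }a.$$

Apply the randomized probability integral transform to each $a_t$, conditionally on the past. On an enlarged space this produces independent uniform variables $V_t$ with $a_t\le\lceil mV_t\rceil/m$. Once the construction stops, use fresh uniform variables.

Let $W_m$ be the first $t\ge T$ at which the last $T$ numbers $\lceil mV_s\rceil/m$ have product at least $1/2$. A window of $w_t$ containing its first letter has product at most $1/m<1/2$. So for $t<W_m\wedge D$, the word $w_t$ is admissible and lies in $\mathcal S\setminus X_t$. Thus $\tau\ge W_m\wedge D$.

*Step 3: limits.* Since $\pi(o)\,\mathbb P^*_{\{o\}}\le\mathbb P_{\{o\}}$, the two laws are within $1-\pi(o)$ in total variation. Hence every dual of this chain satisfies
$$\operatorname{abs}(K)\ge\mathbb E^*_{\{o\}}[\tau\wedge D]\ge\mathbb E[W_m\wedge D]-D\,(1-\pi(o)).$$
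Letting $\epsilon\to0$ and then $D\to\infty$ gives $F(T)\ge\mathbb EW_m$. For a fixed sequence of independent uniform variables, $W_m\to W(1/2)$ almost surely as $m\to\infty$. Fatou's lemma completes the proof. □
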